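# The Sharp Sample Size Threshold of Independent Component Analysis for Nearly Gaussian Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent Component Analysis (ICA) is possible because the sources are not Gaussian. We determine exactly how much data it needs when they are nearly Gaussian. There are $m$ sources with a common density that departs from the Gaussian by an amplitude $\varepsilon$, in an arbitrary square integrable direction preserving mean and variance. They are mixed by a uniformly random orthogonal matrix and observed $n$ times. We let $m\to\infty$ and $\varepsilon\to0$ at any relative speed, with $n\varepsilon^2/m\to\gamma$.

Although the unknown matrix has full rank, the mutual information is given by a one-dimensional variational formula. For all but countably many $\gamma$, so is the minimum mean square separation error. Below an explicit threshold no estimator is correlated with the mixing matrix, and at the threshold the optimal error drops discontinuously. Above it, nontrivial separation is possible without knowing the source density. For a sinusoidal perturbation of high frequency $\omega$, the threshold is $n=(2+o(1))\,m\log\omega/\varepsilon^2$. The results are information-theoretic: the estimators are not computationally efficient.

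## Index Terms

Independent component analysis, phase transition, mutual information, extensive-rank matrix factorisation, the orthogonal group.

## I. Introduction

Independent Component Analysis (ICA) seeks to undo an unknown linear mixing of independent sources. Comon [1] showed that the mixing is identifiable if at most one source is Gaussian. Identifiability does not say how many observations are needed, or how this number depends on the way in which the sources differ from a Gaussian.

Shen, Jegelka and Gretton [2] examined this dependence experimentally. Their kernel method is aimed at sources that defeat classical contrasts, such as those with almost no kurtosis. They tested it on Gaussian densities multiplied by $1+\sin\omega x$. Methods with a fixed bandwidth failed as $\omega$ grew, whereas exhaustive, scale-adaptive methods kept working. They also asked how the bandwidth should be chosen. Behind both matters lies a question that does not refer to any algorithm: which features of a non-Gaussian source determine whether $m$ such sources can be separated from $n$ observations?

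Classical theory fixes $m$ and lets $n$ grow [3]. In high dimension, Auddy and Yuan [4] proved that the sample complexity is of order $m$, under a moment condition and with kurtosis bounded away from zero. Their bounds hold up to constants and do not locate a transition. Ricci, Bardone and Goldt [5] analysed algorithms for a single non-Gaussian direction.

Exact limits are known for related problems with few hidden directions. These include spiked tensors of fixed rank [6]–[8], generalised linear models [9], and matrices of slowly growing rank [10]. In ICA the number of hidden directions equals the dimension. For such extensive-rank problems, formulae are available when the signal is rotationally invariant [11], [12]. Beyond that case, the picture rests largely on numerical and heuristic arguments [13]. ICA belongs to the latter class, since it depends on the source law not being rotationally invariant.

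The present study solves the problem for nearly Gaussian sources under uniformly random orthogonal mixing. Let $g$ be the standard Gaussian density. Suppose that the common source density is $(1+\varepsilon h)g$ to first order, where $h$ has Hermite coefficients $c_3,c_4,\dots$, and put $\xi(q)=\sum_k c_k^2q^k$. We prove that, as $m\to\infty$, $\varepsilon\to0$ and $n\varepsilon^2/m\to\gamma$, the problem is governed by

$$\max_{0\le q\le1}\ \bigl[\gamma\,\xi(q)-\Lambda(q)\bigr]. \tag{1}$$

Here $\Lambda$ is an explicit function that does not depend on the sources. The maximum gives the mutual information (Theorem 1). If the maximiser $q_*$ is unique, the minimum mean square error for a known source law tends to $1-q_*$ (Theorem 2). Separation therefore becomes possible at

$$\gamma_c=\inf_{0<q<1}\frac{\Lambda(q)}{\xi(q)}. \tag{2}$$

A family of estimators that do not use the source law reaches the same threshold (Theorem 3). To our knowledge, this is the first sharp threshold for ICA with a full set of non-Gaussian sources.

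The proof uses the adaptive interpolation method of Barbier and Macris [7]. It also replaces weak observations by Gaussian ones, in the spirit of [14]. Two further ingredients are needed.

- Concentration of the overlap under a Gaussian perturbation is known at fixed rank [15], but here the overlap is an $m\times m$ orthogonal matrix. We show that it is close to a scalar matrix in a norm defined by matchings.
- One observation can carry information of order $m\varepsilon^2$, which need not be small. We compute its contribution by smoothing it with Gaussian kernels of all widths.

The paper is organised as follows. Section II introduces the model and the function $\Lambda$. Section III studies the overlap matrix. Section IV computes the mutual information, and Section V treats optimal separation. Section VI applies the results to sinusoidal perturbations and to noisy sources.

## II. Preliminaries: ICA, Overlaps and Gaussian Channels on $O(m)$

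### A. Linear ICA with Nearly Gaussian Sources

We use the whitened, noise-free model

$$W=XS\in\mathbb R^{m\times n}.$$

The matrix $X=[x_1,\dots,x_m]$ is Haar distributed on the orthogonal group $O(m)$. The entries of $S$ are independent of each other and of $X$, with density $f$. Columns of $W$ are called samples. For functions, $\|\cdot\|$ is the norm of $L^2(g)$.

*Assumption A:* Along a sequence of problems,

$$m\to\infty,\qquad \varepsilon\to0,\qquad \frac{n\varepsilon^2}{m}\to\gamma\in(0,\infty),\qquad \frac{f/g-1}{\varepsilon}\to h\ \text{ in }L^2(g),$$

where $h\ne0$ is orthogonal to $1$, $x$ and $x^2$.

The orthogonality is automatic for sources with zero mean and unit variance. Write $h=\sum_{k\ge3}c_kH_k$ in the orthonormal Hermite basis, and let $\xi(q)=\sum_{k\ge3}c_k^2q^k$. Put $D=\mathrm{KL}(f\,\|\,g)$. Since $0\le(1+u)\log(1+u)-u\le u^2$, dominated convergence gives

$$D/\varepsilon^2\to\xi(1)/2. \tag{3}$$

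Let $\mathcal P$ be the set of signed permutation matrices, so that $\log|\mathcal P|=O(m\log m)$. Define the *matching norm* and the separation error by

$$\|A\|_{\mathcal P}=\frac1m\max_{\Pi\in\mathcal P}\operatorname{tr}(\Pi^\top A),$$

$$\operatorname{err}(\widehat X)=\frac1m\min_{\Pi\in\mathcal P}\|\widehat X-X\Pi\|_F^2=1+\frac{\|\widehat X\|_F^2}{m}-2\|X^\top\widehat X\|_{\mathcal P}. \tag{4}$$

The zero matrix has error $1$. If $\widehat X$ has unit columns, then $\|X^\top\widehat X\|_{\mathcal P}$ is the average absolute correlation between outputs and sources under the best pairing.

A doubly substochastic matrix is dominated by a convex combination of permutation matrices. Hence, if all rows and columns of $A$ have absolute sum at most $C$,

$$\sum_{i,j}|A_{ij}A'_{ij}|\le Cm\,\|A'\|_{\mathcal P}. \tag{5}$$

Let $Q\in O(m)$, $k\ge3$ and $q\in[0,1]$. Taking $A_{ij}=Q_{ij}^2$ in (5), and treating the diagonal separately in the second inequality, we obtain

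$$\frac1m\sum_{i,j}|Q_{ij}|^k\le\|Q\|_{\mathcal P},\qquad \Bigl|\frac1m\sum_{i,j}Q_{ij}^k-q^k\Bigr|\le(k+1)\|Q-qI\|_{\mathcal P}. \tag{6}$$

### B. Posterior Overlaps

By *data* $\mathcal D$ we mean any random element jointly distributed with $X$. A *replica* $X'$ is a draw from the law of $X$ given $\mathcal D$, conditionally independent of $X$. Put

$$B=\mathbb E[X\mid\mathcal D],\qquad Q=X^\top X',\qquad M=B^\top B=\mathbb E[Q\mid\mathcal D].$$

For $k\ge1$, define

$$q(\mathcal D)=\frac{\mathbb E\operatorname{tr}M}{m},\qquad O_k(\mathcal D)=\frac1m\mathbb E\Bigl\|\mathbb E\Bigl[\sum_ix_i^{\otimes k}\Bigm|\mathcal D\Bigr]\Bigr\|_F^2=\frac1m\mathbb E\sum_{i,j}Q_{ij}^k .$$

These numbers lie in $[0,1]$ and cannot decrease when data are added. We write $\Xi(\mathcal D)=\sum_kc_k^2O_k(\mathcal D)$.

### C. Gaussian Channels on $O(m)$

Let $R$ be a positive semidefinite matrix, and let $\zeta(q)=\sum_{k\ge3}a_kq^k$ have summable coefficients $a_k\ge0$. We use the auxiliary observations

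$$G_R=\sqrt m\,XR^{1/2}+Z,\qquad T_\zeta=\Bigl(\sqrt{ma_k}\,\sum_ix_i^{\otimes k}+Z_k\Bigr)_{k\ge3},$$

where all noise entries are fresh standard Gaussians. We write $G_r$ for $G_{rI}$. Independent observations of the same type are equivalent to a single one in which the parameters $r$, or $\zeta$, are added.

For data $\mathcal D$ consisting of $N$ samples, $T_\zeta$ and $G_r$, let

$$F(\mathcal D)=\frac{2ND}{m}+\zeta(1)+r-\frac{2}{m^2}I(X;\mathcal D).$$

The I-MMSE identity [16] states that $\frac{d}{dt}I(V;\sqrt tV+Z)$ is half the minimum mean square error of $V$. It gives

$$\partial_rF=q(\mathcal D),\qquad \partial_{a_k}F=O_k(\mathcal D). \tag{7}$$

Thus $F$ is convex, nondecreasing and $1$-Lipschitz in each of these parameters.

Let $\mu_r$ be the free additive convolution of $\frac12(\delta_{\sqrt r}+\delta_{-\sqrt r})$ with the semicircle law of variance one. Define

$$\Psi(r)=r-\frac12-2\iint\log|x-y|\,d\mu_r(x)\,d\mu_r(y),\qquad \Lambda(q)=\sup_{r\ge0}\,[rq-\Psi(r)]. \tag{8}$$

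**Lemma 1:** $F(G_r)\to\Psi(r)$ locally uniformly, and $\Psi(r)=\max_{0\le q\le1}[rq-\Lambda(q)]$. Moreover, on $[0,1)$,

$$\frac{q^2}{4}\le\Lambda(q)\le\log\frac1{1-q}-q,\qquad \Lambda(q)=\frac12\log\frac1{1-q}+O(1). \tag{9}$$

Limits of this kind are familiar from rotationally invariant denoising and spherical integrals [11], [12], [17]. Appendix A gives a short proof.

## III. The Overlap Matrix

In this section we show that the overlap $Q$ in the Gaussian channels is nearly scalar in the matching norm, unless $q$ is about to jump. The first step is that revealing one element of $\mathcal P$ is of little help in estimating $X$.

**Lemma 2:** Let $\mathcal D$ be any data, let $\eta>0$, and put

$$\beta^2=q(\mathcal D,G_\eta)-q(\mathcal D)+\frac{2\log|\mathcal P|}{\eta m^2}.$$

Then $q(\mathcal D,J)\le q(\mathcal D)+\beta^2$ for every $\mathcal P$-valued random variable $J$. If $U$ is computed from $\mathcal D$ and independent randomness, and $\|U\|_F^2\le m$, then

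$$\mathbb E\|(X-B)^\top U\|_{\mathcal P}\le\beta .$$

*Proof:* Take the noise of $G_\eta$ independent of $(X,\mathcal D,J)$. By I-MMSE and the chain rule,

$$\begin{aligned}\tfrac{\eta m^2}{2}\bigl(1-q(\mathcal D,G_\eta)\bigr)&\le I(X;G_\eta\mid\mathcal D)\le\log|\mathcal P|+I(X;G_\eta\mid\mathcal D,J)\\&\le\log|\mathcal P|+\tfrac{\eta m^2}{2}\bigl(1-q(\mathcal D,J)\bigr).\end{aligned}$$

This is the first claim. For the second, include the independent randomness in $\mathcal D$, and let $J$ attain the matching norm. Then

$$m\,\mathbb E\|(X-B)^\top U\|_{\mathcal P}=\mathbb E\bigl\langle(\mathbb E[X\mid\mathcal D,J]-B)J,\,U\bigr\rangle\le m\sqrt{q(\mathcal D,J)-q(\mathcal D)}$$

by the Cauchy–Schwarz inequality. ■

**Lemma 3:** Fix $\eta\in(0,1)$. Let $\mathcal D=(T_\zeta,G_r)$ with $\zeta$ a polynomial, and put $q=q(\mathcal D)$ and $q^+=q(\mathcal D,G_{2\eta})$. Uniformly for bounded $\zeta(1)+r$,

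$$\mathbb E\|Q-qI\|_{\mathcal P}\le4\sqrt{q^+-q}+o(1).$$

*Proof:* Write $Q-M=(X-B)^\top X'+B^\top(X'-B)$. The matching norm is invariant under transposition, and $(X',\mathcal D)$ has the law of $(X,\mathcal D)$. Lemma 2 therefore gives

$$\mathbb E\|Q-M\|_{\mathcal P}\le2\sqrt{q^+-q}+o(1).$$

It remains to compare $M$ with $qI$. For $\Pi\in\mathcal P$, set $P=I+(\Pi+\Pi^\top)/2$, so that $0\preceq P\preceq2I$. Generate all the observations $G_{\eta P}$ with one noise matrix, and consider the information densities

$$\iota_\Pi=\log\frac{p(G_{\eta P}\mid X)}{p(G_{\eta P}\mid\mathcal D)} .$$

*Concentration.* Given $X$, the variable $\iota_\Pi$ is an affine function of the noise plus a difference of two log-partition functions. All signals have norm $O(m)$, so $\iota_\Pi$ is $O(m)$-Lipschitz in the Gaussian noise. Its conditional mean does not depend on $X$, because left multiplication of $X$ by an orthogonal matrix acts isometrically on every signal and preserves Haar measure. Gaussian concentration gives

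$$\mathbb E\max_\Pi|\iota_\Pi-\mathbb E\iota_\Pi|=O\bigl(m\sqrt{\log|\mathcal P|}\bigr)=o(m^2). \tag{10}$$

*A fixed $\Pi$.* Let $M^+$ be the matrix $M$ for the data $(\mathcal D,G_{2\eta})$. For $u\le\eta$, the observation $G_{uP}$ can be simulated from $G_{2\eta}$. By I-MMSE,

$$\mathbb E\iota_\Pi\ge\tfrac{\eta m}{2}\operatorname{tr}\bigl(P(I-\mathbb EM^+)\bigr).$$

The matrix $\mathbb EM^+-\mathbb EM$ is positive semidefinite with trace $m(q^+-q)$. Exchangeability of the columns gives $\mathbb EM=qI+b(\mathbf 1\mathbf 1^\top-I)$ for some $b$, and $0\preceq\mathbb EM\preceq I$ forces $|b|\le1/(m-1)$. Hence

$$\mathbb E\iota_\Pi\ge\tfrac{\eta m}{2}\bigl[(1-q)\operatorname{tr}P-2m(q^+-q)-4\bigr]. \tag{11}$$

*A data-dependent $\Pi$.* Let $\Pi(\mathcal D)$ attain $\|M-qI\|_{\mathcal P}$. Given $\mathcal D$, the information in a Gaussian channel is at most half the total variance of its signal. Thus

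$$\mathbb E\iota_{\Pi(\mathcal D)}\le\tfrac{\eta m}{2}\,\mathbb E\operatorname{tr}\bigl(P(I-M)\bigr).$$

Together with (10) and (11), this yields

$$\mathbb E\operatorname{tr}\bigl(P(M-qI)\bigr)\le2m(q^+-q)+o(m).$$

Since $M$ is symmetric and $\mathbb E\operatorname{tr}(M-qI)=0$, the left side equals $m\,\mathbb E\|M-qI\|_{\mathcal P}$. The result follows. ■

## IV. The Mutual Information of ICA

We first solve the Gaussian channels in Section IV-A. Section IV-B evaluates the contribution of one sample, and Section IV-C combines the two.

### A. The Gaussian Channels

**Lemma 4:** For fixed $\zeta$ and $r$,

$$F(T_\zeta,G_r)\to\max_{0\le q\le1}\,[\zeta(q)+rq-\Lambda(q)].$$

*Proof:* Both sides are $1$-Lipschitz in $(a_k)$ for the $\ell_1$ norm, so we may assume that $\zeta$ is a polynomial. Write $F(s,\rho)$ and $q(s,\rho)$ for the values at the data $(T_{s\zeta},G_\rho)$. These functions are continuously differentiable, since the signals are bounded.

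Fix $\eta\in(0,1)$. Following [7], consider paths on $0\le s\le1$ with

$$\rho(1)=\rho_1\in[r,r+\sqrt\eta],\qquad \rho'(s)=-\zeta'(p_s).$$

Put $q_s=q(s,\rho(s))$. We take either $p_s=p$, a constant in $[0,1]$, or $p_s=q_s$.

Since $\zeta'$ and $q(s,\cdot)$ are nondecreasing, $\partial\rho(s)/\partial\rho_1\ge1$ in both cases. Also

$$\int_0^\infty[q(s,\rho+2\eta)-q(s,\rho)]\,d\rho\le2\eta.$$

The average over $\rho_1$ of $q(s,\rho(s)+2\eta)-q_s$ is therefore at most $2\sqrt\eta$. By Lemma 3 and (6), some choice of $\rho_1$ gives a path along which

$$\int_0^1\Bigl|\sum_ka_kO_k-\zeta(q_s)\Bigr|\,ds=O(\eta^{1/4})+o(1).$$

Integrating (7) along this path and using Lemma 1,

$$F(1,r)=\Psi\Bigl(r+\int_0^1\zeta'(p_s)\,ds\Bigr)+\int_0^1[\zeta(q_s)-q_s\zeta'(p_s)]\,ds+O(\eta^{1/4})+o(1).$$

By the dual formula for $\Psi$, the two main terms add up to

$$\max_{0\le u\le1}\Bigl\{ru-\Lambda(u)+\int_0^1\bigl[\zeta(q_s)+(u-q_s)\zeta'(p_s)\bigr]ds\Bigr\}.$$

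The function $\zeta$ is convex on $[0,1]$. If $p_s=q_s$, the integrand is at most $\zeta(u)$, which gives the upper bound. If $p_s=p$, choose $u=p$. The integrand is then at least $\zeta(p)$, which gives the lower bound. Finally let $\eta\to0$. ■

### B. The Contribution of One Sample

**Lemma 5:** Let Assumption A hold. Let $w$ be a sample that is conditionally independent of $\mathcal D$ given $X$, and put $\Delta=mD-I(X;w\mid\mathcal D)$. Uniformly in $\mathcal D$,

$$\Xi(\mathcal D)-o(1)\le\frac{2\Delta}{m\varepsilon^2}\le\Xi(\mathcal D,w)+o(1).$$

*Proof:* Let $\mathsf N$ be the standard Gaussian law on $\mathbb R^m$. Then $\Delta=\mathbb E\,\mathrm{KL}(\mathrm{law}(w\mid\mathcal D)\,\|\,\mathsf N)$.

*Smoothing.* Put $w_\tau=e^{-\tau}w+\sqrt{1-e^{-2\tau}}\,z$, with an independent $z\sim\mathsf N$. Let $\ell_\tau$ and $h_\tau$ be the images of $f/g$ and $h$ under the Ornstein–Uhlenbeck semigroup, and let $\sigma_\tau=\ell_\tau'/\ell_\tau$. Relative to $\mathsf N$, the densities of $w_\tau$ given $X$ and given $\mathcal D$ are

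$$\lambda(X,y)=\prod_i\ell_\tau(x_i^\top y),\qquad L(y)=\mathbb E[\lambda(X,y)\mid\mathcal D].$$

For a family of scalar functions $\varphi_\tau$, applied entrywise, define a seminorm by

$$\mathcal N(\varphi)^2=\frac1m\int_0^\infty\mathbb E\bigl|\mathbb E[X\varphi_\tau(X^\top w_\tau)\mid\mathcal D,w_\tau]\bigr|^2d\tau .$$

Jensen's inequality gives $\mathcal N(\varphi)\le\|\varphi\sqrt\ell\|_*$, where $\|\cdot\|_*$ is the norm of $L^2(g\,dx\,d\tau)$. De Bruijn's identity [18] expresses relative entropy as the time integral of relative Fisher information. Since $\nabla\log L(w_\tau)=\mathbb E[X\sigma_\tau(X^\top w_\tau)\mid\mathcal D,w_\tau]$, it gives

$$\Delta=m\,\mathcal N(\sigma)^2,\qquad D=\|\sigma\sqrt\ell\|_*^2 .$$

*Approximation.* For $\tau>0$, the Mehler kernel and its derivative lie in $L^2(g)$. Hence $\sigma_\tau\sqrt{\ell_\tau}/\varepsilon\to h'_\tau$ pointwise. By (3), the squared norms converge to $\xi(1)/2=\|h'\|_*^2$, so the convergence also holds in $\|\cdot\|_*$.

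Fix $\alpha>0$. Choose a smooth $\varphi$, compactly supported in $(0,\infty)\times\mathbb R$, with $\|\varphi-h'\|_*\le\alpha$. Then $\varphi\sqrt\ell\to\varphi$ in $\|\cdot\|_*$, and so

$$|\mathcal N(\sigma)/\varepsilon-\mathcal N(\varphi)|\le\alpha+o(1). \tag{12}$$

*Decoupling.* Let $X'$ be a replica given $(\mathcal D,w_\tau)$. The integrand in the definition of $\mathcal N(\varphi)^2$ equals $\mathbb E\,\Gamma(w_\tau)$, where

$$\Gamma(y)=\bigl\langle X\varphi_\tau(X^\top y),\,X'\varphi_\tau(X'^\top y)\bigr\rangle .$$

This function is $O(\sqrt m)$-Lipschitz in $y$.

Let $\pi$ be the posterior given $\mathcal D$. Conditionally on $\mathcal D$, the triple $(X,X',w_\tau)$ has density $\lambda(X,y)\lambda(X',y)/L(y)$ relative to $\pi\otimes\pi\otimes\mathsf N$. Its relative entropy is at most $2mD$, because $\int L\log L\,d\mathsf N\ge0$. By the chain rule,

$$\mathbb E\,\mathrm{KL}\bigl(\mathrm{law}(w_\tau\mid X,X',\mathcal D)\,\|\,\mathsf N\bigr)\le2mD.$$

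The Gaussian transport inequality $W_1\le\sqrt{2\,\mathrm{KL}}$ [18] now allows us to replace $w_\tau$ in $\Gamma$ by an independent Gaussian vector. The error is $O(\sqrt m\sqrt{mD})=O(m\varepsilon)$.

If $\varphi_\tau$ has Hermite coefficients $b_l(\tau)$, the Gaussian mean of $\Gamma$ is $\sum_{i,j}\sum_lb_l(\tau)^2Q_{ij}^{l+1}$. Therefore

$$\mathcal N(\varphi)^2=\int_0^\infty\sum_{k\ge1}b_{k-1}(\tau)^2\,O_k(\mathcal D,w_\tau)\,d\tau+O(\varepsilon).$$

Since $0\le O_k\le1$, the square root of this integral changes by at most $\alpha$ when $\varphi$ is replaced by $h'$. The coefficient of $H_{k-1}$ in $h'_\tau$ is $\sqrt k\,c_ke^{-k\tau}$. As $\alpha$ is arbitrary, (12) gives

$$\frac{2\Delta}{m\varepsilon^2}=\sum_kc_k^2\int_0^\infty2ke^{-2k\tau}\,O_k(\mathcal D,w_\tau)\,d\tau+o(1).$$

None of the error bounds depends on $\mathcal D$. It remains to note that $O_k(\mathcal D)\le O_k(\mathcal D,w_\tau)\le O_k(\mathcal D,w)$. ■

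### C. The Variational Formula

We include two auxiliary observations, which are needed in Section V.

**Theorem 1:** Under Assumption A, for all $r,t\ge0$,

$$F(W,G_r,T_{tq^4})\to\Phi(\gamma,r,t):=\max_{0\le q\le1}\,[\gamma\xi(q)+rq+tq^4-\Lambda(q)].$$

In particular,

$$\frac{I(X;W)}{m^2}\to\frac12\min_{0\le q\le1}\bigl[\gamma(\xi(1)-\xi(q))+\Lambda(q)\bigr].$$

*Proof:* Consider data consisting of $G_r$, $T_{tq^4}$, $a$ samples, and $b$ independent copies of $T_{(\varepsilon^2/m)\xi}$. Denote the corresponding values of $F$ and $\Xi$ by $F_{a,b}$ and $\Xi_{a,b}$.

By Lemma 5 and (7), each of $F_{a+1,b}-F_{a,b}$ and $F_{a,b+1}-F_{a,b}$ is $\varepsilon^2/m$ times a number in the interval $[\Xi_{a,b}-o(1),\,\Xi_{a+1,b+1}+o(1)]$. Put $\Sigma_N=\sum_{a+b=N}\Xi_{a,b}$. Summing over $a+b=N-1$ gives

$$|F_{N,0}-F_{0,N}|\le\frac{\varepsilon^2}{m}\bigl[\Sigma_{N+1}-\Sigma_{N-1}+o(N)\bigr].$$

We have $0\le\Sigma_N\le(N+1)\xi(1)$. By telescoping, some $N\in[n,n+\sqrt n]$ satisfies $\Sigma_{N+1}-\Sigma_{N-1}=O(\sqrt n)$. For this $N$, we get $F_{N,0}-F_{0,N}\to0$, and also $F_{N,0}-F_{n,0}\to0$.

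Finally, $F_{0,N}$ is the value of $F$ for the Gaussian channels with $\zeta=(N\varepsilon^2/m)\xi+tq^4$. Lemma 4 and (7) complete the proof. ■

## V. Optimal Separation

Let $q_*$ be the smallest maximiser in (1). We call $\gamma$ *regular* if there is no other. For each maximiser $q$, the number $\xi(q)$ is a subgradient of the convex function $\Phi(\cdot,0,0)$. Hence maximisers are nondecreasing in $\gamma$, and all but countably many $\gamma$ are regular. At a regular $\gamma$, the one-sided derivatives of $\Phi$ at $(\gamma,0,0)$ are

$$\partial_\gamma\Phi=\xi(q_*),\qquad\partial_r\Phi=q_*,\qquad\partial_t\Phi=q_*^4. \tag{13}$$

By (9) and $\xi(q)\le\xi(1)q^3$, the threshold (2) is positive and finite. Every $\gamma<\gamma_c$ is regular, with $q_*=0$. If $\gamma>\gamma_c$, then $\gamma\xi(1)q_*^3>q_*^2/4$, and monotonicity in $\gamma$ gives

$$q_*\ge\frac1{4\gamma_c\,\xi(1)}. \tag{14}$$

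Thus $q_*$ jumps at $\gamma_c$.

### A. The Minimum Error

A vanishing amount of side information removes the ambiguity in the order of the sources.

**Lemma 6:** Let Assumption A hold with $\gamma$ regular. There is a sequence $r_m\to0$ such that the data $\mathcal D=(W,G_{r_m})$ satisfy

$$q(\mathcal D)\to q_*,\qquad\mathbb E\|Q-q_*I\|_{\mathcal P}\to0,\qquad\mathbb E\|M-q_*I\|_{\mathcal P}\to0,$$

and such that $\beta\to0$ in Lemma 2 with $\eta=r_m$.

*Proof:* By convexity,

$$\frac{F(W,G_r)-F(W)}r\le q(W,G_r)\le q(W,G_{2r})\le\frac{F(W,G_{3r})-F(W,G_{2r})}r .$$

By Theorem 1 and (13), both outer terms tend to $q_*$ when first $m\to\infty$ and then $r\to0$. If $r_m\to0$ slowly enough, it follows that $q(\mathcal D)\to q_*$ and $\beta\to0$.

Similarly, $O_4(\mathcal D)\le[F(\mathcal D,T_{tq^4})-F(\mathcal D)]/t$ for every $t>0$. This gives $\limsup O_4(\mathcal D)\le q_*^4$.

For real $x$ and $q$, we have $(x-q)^4\le3[x^4-q^4-4q^3(x-q)]$. Applying this to the diagonal entries of $Q$,

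$$\frac1m\mathbb E\sum_{i,j}(Q-q_*I)_{ij}^4\le3\bigl[O_4(\mathcal D)-q_*^4-4q_*^3(q(\mathcal D)-q_*)\bigr]\le o(1).$$

Hölder's inequality gives the claim for $Q$, and Jensen's inequality gives it for $M$. ■

**Theorem 2:** Let Assumption A hold with $\gamma$ regular. Then

$$\inf_{\widehat X}\ \mathbb E\operatorname{err}(\widehat X)\to1-q_* ,$$

where the infimum is over all randomised estimators based on $W$ and on knowledge of $f$. In particular, if $\gamma<\gamma_c$, then $\mathbb E\|X^\top\widehat X\|_{\mathcal P}\to0$ for every estimator with unit columns.

*Proof:* Let $\mathcal D$ be as in Lemma 6, with posterior mean $B$, and abbreviate $q=q_*$.

*Lower bound.* Let $J$ attain the minimum in (4). Then $\widehat XJ^\top$ is an estimate of $X$ based on $(\mathcal D,J)$. By Lemmas 2 and 6,

$$\mathbb E\operatorname{err}(\widehat X)\ge1-q(\mathcal D,J)\ge1-q-o(1).$$

Applying this to multiples of $\widehat X$ proves the last assertion of the theorem.

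*The estimator.* If $q=0$, use the zero matrix. Otherwise, draw a replica $X'$ given $W$ alone, and simulate an observation $G'_{r_m}$ of $X'$. Output

$$B'=\mathbb E[X'\mid W,G'_{r_m}].$$

The pairs $(X,G_{r_m})$ and $(X',G'_{r_m})$ are independent and identically distributed given $W$. By Lemma 2, the three matrices

$$Q=X^\top X',\qquad B^\top B',\qquad X^\top B'$$

differ by $o(1)$ in expected matching norm. Since $\mathbb E\|B'\|_F^2/m\to q$, it suffices by (4) to prove that $\liminf\mathbb E\|Q\|_{\mathcal P}\ge q$.

*The overlap is large.* For $\gamma'<\gamma$, sum the upper bound of Lemma 5 over the last $(1-\gamma'/\gamma)n$ samples. This gives

$$\Phi(\gamma,0,0)-\Phi(\gamma',0,0)\le(\gamma-\gamma')\liminf\Xi(W).$$

By (13),

$$\liminf\ \sum_kc_k^2\,\frac1m\mathbb E\sum_{i,j}Q_{ij}^k\ge\xi(q). \tag{15}$$

*Its large entries form a matching.* Fix $\kappa>0$. Let $\overline Q$ be $Q$ with all entries of modulus at most $\kappa$ set to zero. Its rows and columns have absolute sum at most $1/\kappa$. Let $E$ be the coordinate projection selecting the columns of $\overline Q$ whose Euclidean norm exceeds $q+\kappa$, and put $A=\overline QE$. By (5), with errors understood in probability,

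$$\|A\|_F^2=\operatorname{tr}(A^\top Q)=\langle BA,B'E\rangle+o(m).$$

The rows and columns of $AA^\top$ have absolute sum at most $\kappa^{-2}$. Hence (5) and Lemma 6 give

$$\|BA\|_F^2=q\|A\|_F^2+o(m),\qquad\|B'E\|_F^2=q\operatorname{tr}E+o(m).$$

Since $\operatorname{tr}E\le\|A\|_F^2/(q+\kappa)^2$, we find that $\|A\|_F^2\le\frac q{q+\kappa}\|A\|_F^2+o(m)$. Thus $\|A\|_F^2=o(m)$. The same argument applies to rows.

Once these columns and rows of $\overline Q$ are deleted, all remaining rows and columns have Euclidean norm at most $q+\kappa$. Apply (5) with the squares of the remaining entries as weights. For $k\ge3$, this gives

$$\frac1m\mathbb E\sum_{i,j}|Q_{ij}|^k\le(q+\kappa)^{k-1}\,\mathbb E\|Q\|_{\mathcal P}+\kappa+o(1).$$

Pass to a subsequence along which $\mathbb E\|Q\|_{\mathcal P}$ tends to its limit inferior $y$. Let $\kappa\to0$ for each $k$, and then sum over $k$, noting that the left side is at most $1$. With (15), we obtain $\xi(q)\le y\,\xi(q)/q$. Hence $y\ge q$. ■

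*Remark 1:* Assumption A allows $\varepsilon$ to decrease arbitrarily slowly. Theorems 1 and 2 therefore also describe the regime in which $\varepsilon$ is fixed and $n=\gamma m/\varepsilon^2$ is proportional to $m$, up to errors that vanish as $\varepsilon\to0$. □

### B. Unknown Source Density

The lower bound of Theorem 2 applies all the more when $f$ is unknown. We now show that the threshold does not move.

Let $\mathcal T$ be a countable set of real trigonometric polynomials that is contained and dense in $\{1,x,x^2\}^\perp\subset L^2(g)$. A *setting* is a tuple $(u,v,\eta,\delta)$ with $u,v\in\mathcal T$, $\|v\|\le1$, and rational $\eta,\delta\in(0,1)$. Enumerate the settings once and for all. Rescaling $\varepsilon$ and $h$, we may assume that $\varepsilon=\sqrt{m/n}$ and $\gamma=1$.

**The estimator $\widehat X_K$.** Perform Steps 1–3 for each of the first $K$ settings.

*Step 1:* Hold out $n_1=\lceil\eta n\rceil$ samples. From the others, form the posterior $\widetilde\pi$ of $X$ as if the source density were $(1+\varepsilon u)g$. This is a density once $\varepsilon$ is small.

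*Step 2:* Draw a list of $\lfloor e^{\delta^2m^2}\rfloor$ independent matrices from $\widetilde\pi$.

*Step 3:* Give each matrix $U$ in the list, with columns $U_j$, the score $V(U)-p$, where

$$V(U)=\frac1{n_1m\varepsilon}\sum_{w\text{ held out}}\ \sum_jv(U_j^\top w),\qquad p=\frac{2\delta\|v'\|_\infty}{\sqrt\eta}.$$

*Step 4:* Return a matrix of highest score among all the lists.

**Theorem 3:** The estimators $\widehat X_K\in O(m)$ do not depend on $f$. Under Assumption A,

$$\liminf_{K\to\infty}\ \liminf_{m\to\infty}\ \mathbb E\|X^\top\widehat X_K\|_{\mathcal P}\ge\frac{\xi(q_*)}{\xi(1)}.$$

In particular, if $\gamma>\gamma_c$, the correlation stays bounded away from zero for every $K$ that is large enough in terms of $h$ and $\gamma$.

*Proof:* Let $v_k$ be the Hermite coefficients of $v$, and put

$$\overline V(U)=\sum_kc_kv_k\,\frac1m\sum_{i,j}(X^\top U)_{ij}^k .$$

Appendix B shows that, for each setting,

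$$\max_{U\text{ in the list}}|V(U)-\overline V(U)|\le p+o(1)\quad\text{in probability}. \tag{16}$$

By (6), every score is therefore at most $\|h\|\,\|X^\top U\|_{\mathcal P}+o(1)$. As $\|h\|^2=\xi(1)$, it suffices to find a setting that produces a score of nearly $\xi(q_*)/\|h\|$ with probability close to one.

Fix $\alpha>0$ and choose the parameters in the following order.

1. Choose $v$ within $\alpha$ of $h/\|h\|$.
2. Choose $\eta$ so that $\xi(q')\ge\xi(q_*)-\alpha$ whenever $q'$ is a maximiser in (1) for some $\gamma'\in(1-\eta,1)$.
3. Choose $\delta$ so that $p\le\alpha$.
4. Choose $u$ close to $h$, and a regular $\gamma'$ slightly above $1-\eta$, with maximiser $q'$.

For the analysis only, add independent samples to the training set to reach $\gamma'n$ in total. Add also the side information of Lemma 6, and let $\pi$ be the resulting true posterior. The chain rule bounds $\mathbb E\,\mathrm{KL}(\pi\,\|\,\widetilde\pi)$ by the information in the added data plus $nm\,\mathrm{KL}(f\,\|\,(1+\varepsilon u)g)$. Bounding relative entropy by the $\chi^2$ divergence,

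$$\mathbb E\,\mathrm{KL}(\pi\,\|\,\widetilde\pi)\le m^2\bigl[(\gamma'-1+\eta)\|h\|^2+\|h-u\|^2+o(1)\bigr].$$

The fourth choice makes this at most $\alpha\delta^2m^2/4$.

By Lemma 6, there are $\beta_m\to0$ such that

$$\mathcal G=\{U:\|X^\top U-q'I\|_{\mathcal P}\le\beta_m\}$$

satisfies $\pi(\mathcal G)\ge\frac12$ with probability tending to one. For any set $\mathcal G$, we have $\mathrm{KL}(\pi\,\|\,\widetilde\pi)\ge\pi(\mathcal G)\log(1/\widetilde\pi(\mathcal G))-\log2$. By Markov's inequality, with probability at least $1-\alpha-o(1)$,

$$\widetilde\pi(\mathcal G)\ge\tfrac14e^{-\delta^2m^2/2},$$

and the list then meets $\mathcal G$ with probability tending to one. By (6) and (16), such a member of the list has score at least

$$\sum_kc_kv_kq'^k-2p-o(1)\ge\frac{\xi(q_*)-\alpha}{\|h\|}-\alpha\|h\|-2\alpha-o(1).$$

Since $\alpha$ is arbitrary, the result follows. ■

## VI. Examples

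### A. Sample Size as a Function of Frequency

Consider the sources of [2, Section V-C] with a small amplitude: start from the density $g(x)(1+\varepsilon\sin\omega x)$ and subtract the mean. For fixed $\omega$, the condition on $f$ in Assumption A holds with

$$h(x)=\sin\omega x-\omega e^{-\omega^2/2}x,\qquad\xi(q)=e^{-\omega^2}\bigl(\sinh(\omega^2q)-\omega^2q\bigr).$$

**Corollary 1:** For these sources, $\gamma_c=(2+o(1))\log\omega$ as $\omega\to\infty$. For large $\omega$, the limiting minimum error equals $1$ when $\gamma<\gamma_c$, and is at most $\omega^{-2}\log\omega$ at every regular $\gamma>\gamma_c$.

*Proof:* At $q=1-1/(\omega^2\log\omega)$, we have $\xi(q)\to\frac12$, and $\Lambda(q)=(1+o(1))\log\omega$ by (9). This gives the upper bound on $\gamma_c$.

Put $q_1=1-\omega^{-2}\log\omega$. For $q\ge q_1$, we have $\Lambda(q)\ge(1-o(1))\log\omega$ and $\xi(q)\le\frac12$. For $0<q\le q_1$,

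$$\xi(q)\le(q/q_1)^3\,\xi(q_1)\le\frac{(q/q_1)^3}{2\omega},$$

so that $\Lambda(q)/\xi(q)\ge q_1^3\omega/2$. This proves the lower bound on $\gamma_c$.

The last estimate also shows that $q_*>q_1$ for $\gamma$ slightly above $\gamma_c$, and hence for all $\gamma>\gamma_c$. Theorem 2 completes the proof. ■

The transition thus becomes all-or-nothing at high frequency. The statistical cost of the frequency is only logarithmic, although every Hermite coefficient of fixed order is exponentially small in $\omega^2$.

*Remark 2:* For a single spherical spike, the role of $\Lambda$ is played by $\log\frac1{1-q}-q$ [6]. Substituting this function in (2) would give $(4+o(1))\log\omega$. The factor of two reflects the $m(m-1)/2$ degrees of freedom of $O(m)$. The problem does not split into $m$ independent rank-one problems. □

*Remark 3:* Smooth a source with a Gaussian kernel of width $\sqrt{(1-q)/q}$ and rescale it by $\sqrt q$. By the argument for (3), its relative entropy to $g$ is $D_q=(1+o(1))\varepsilon^2\xi(q)/2$. Thus (2) minimises the leading term of $m\Lambda(q)/(2D_q)$ over kernel widths. The decisive width is the one that reveals the most non-Gaussianity relative to the cost $\Lambda$ of locating $X$ at that resolution. □

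### B. Arbitrary Bounded Sources in Strong Noise

Let $s_0$ be any bounded source with zero mean and unit variance. Let $k\ge3$ be the first positive index with $c=\mathbb EH_k(s_0)\ne0$. Adding isotropic Gaussian noise to the mixtures and rescaling gives our model with sources $\theta s_0+\sqrt{1-\theta^2}\,z$. Their density satisfies

$$f/g=\sum_j\theta^j\,\mathbb E[H_j(s_0)]\,H_j .$$

The $H_j$ are uniformly bounded on compact sets. As $\theta\to0$, the condition on $f$ in Assumption A therefore holds with $\varepsilon=\theta^k$ and $h=cH_k$. The threshold is

$$n\sim\frac{m}{c^2\theta^{2k}}\ \inf_{0<q<1}\frac{\Lambda(q)}{q^k}.$$

## VII. Conclusion

For identically distributed, nearly Gaussian sources under uniformly random orthogonal mixing, the statistical limits of high-dimensional ICA are determined by two functions of one variable. The first records how much non-Gaussianity survives smoothing at each kernel width. The second records the cost of locating an orthogonal matrix at that width. Their balance gives the mutual information, a discontinuous threshold, and the minimum error at every regular sample size.

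Several questions remain. Our formula is exact only as the amplitude vanishes, so it does not cover the unit-amplitude sources of [2]. For an unknown source law we have reached the threshold, but have not shown that the minimum error is attained. Sources with different laws, and the effect of estimating the whitening matrix, are also untreated. Finally, our estimators ignore computation, and the evidence in [4] suggests that efficient methods need many more samples.

## Appendix A: Proof of Lemma 1

Let $\widehat\mu$ be the empirical law of the singular values of $Y=G_r/\sqrt m$, symmetrised about zero. We use three known facts.

1. The law $\widehat\mu$ converges weakly in probability to $\mu_r$ [19].
2. For $r=0$, it satisfies a large deviation principle on symmetric probability measures, in the weak topology and at speed $m^2$. The good rate function is $\mathcal J(\mu)=\frac12\int x^2d\mu-\iint\log|x-y|\,d\mu\,d\mu-\frac34$ [20], [21].
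3. The density of $\mu_r$ is at most $1/\pi$ [22].

Let $\mathbb P_r$ be the law of $Y$. Its likelihood ratio against $\mathbb P_0$ is

$$L(Y)=\int_{O(m)}\exp\bigl(m\sqrt r\operatorname{tr}(Y^\top U)-m^2r/2\bigr)\,dU,$$

and $F(G_r)=2m^{-2}\,\mathbb E_r\log L$. The quantity $m^{-2}\log L$ depends only on $\widehat\mu$. It is $\sqrt r$-Lipschitz for the $W_1$ distance, and is bounded in $L^2(\mathbb P_r)$.

Let $\mathcal U$ be a small weak neighbourhood of $\mu_r$, intersected with the measures of second moment at most $C$. Take $C$ so large that this restriction affects neither $\mathbb P_r(\mathcal U)\to1$ nor the exponential rate of $\mathbb P_0(\mathcal U)$. The $W_1$ diameter of $\mathcal U$ tends to zero as the neighbourhood shrinks.

Since $\mathbb P_r(\mathcal U)=\mathbb E_0[L;\mathcal U]$, the value of $m^{-2}\log L$ on $\mathcal U$ is arbitrarily close to $-m^{-2}\log\mathbb P_0(\mathcal U)$, and hence to $\mathcal J(\mu_r)$. As $\mu_r$ has variance $1+r$,

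$$F(G_r)\to2\mathcal J(\mu_r)=\Psi(r).$$

By (7), the convergence is locally uniform, and $\Psi$ is convex with slopes in $[0,1]$. This gives the dual formula.

The Gaussian bound on channel capacity gives $\Psi(r)\ge r-\log(1+r)$, and so the upper bound on $\Lambda$ in (9).

For Haar $U$, the moment $\mathbb E(\operatorname{tr}U)^k$ is the dimension of the space of invariant tensors of order $k$. That space is spanned by pairings [23], so the moment is at most that of a standard Gaussian. Therefore

$$\mathbb E_r\log L\le\log\mathbb E_0L^2=\log\mathbb E\,e^{mr\operatorname{tr}U}\le m^2r^2/2 .$$

Thus $\Psi(r)\le r^2$, and $\Lambda(q)\ge q^2/4$.

Finally, for large $r$, the law $\mu_r$ puts mass $\frac12$ within distance $2$ of each of $\pm\sqrt r$. Together with Fact 3, this shows that the double integral in (8) is $\frac14\log(1+r)+O(1)$. The last part of (9) follows. ■

## Appendix B: Proof of (16)

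Condition on $X$ and on the list, both of which are independent of the held-out sources. Suppose first that those sources have density $\widetilde f=(1+\varepsilon\widetilde h)g$, where $\widetilde h\in\mathcal T$ has Hermite coefficients $\widetilde c_k$.

*The mean.* Put $\chi(t)=\sum_k\widetilde c_k(\mathrm it)^k/\sqrt{k!}$, which is $O(|t|^3)$ on bounded sets. For fixed $t$, uniformly over unit vectors $a$,

$$\mathbb E\,e^{\mathrm it\,a^\top s}=e^{-t^2/2}\prod_i\bigl(1+\varepsilon\chi(ta_i)\bigr)=e^{-t^2/2}\Bigl(1+\varepsilon\sum_i\chi(ta_i)\Bigr)+O(\varepsilon^2).$$

The function $e^{\mathrm itx}$ has Hermite coefficients $e^{-t^2/2}(\mathrm it)^k/\sqrt{k!}$. By linearity,

$$\mathbb E\,v(a^\top s)=\varepsilon\sum_k\widetilde c_kv_k\sum_ia_i^k+O(\varepsilon^2).$$

Hence $|\mathbb EV(U)-\overline V(U)|\le\|h-\widetilde h\|+o(1)$, uniformly in $U$.

*The fluctuations.* As a function of the held-out source matrix, $V(U)$ is Lipschitz with constant

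$$\frac{\|v'\|_\infty}{\varepsilon\sqrt{n_1m}}\le\frac{\|v'\|_\infty}{m\sqrt\eta}.$$

By the Holley–Stroock perturbation principle and tensorisation [18], products of $\widetilde f$ satisfy a logarithmic Sobolev inequality whose constant tends to the Gaussian one. Therefore

$$\mathbb P\bigl(|V(U)-\mathbb EV(U)|>p\bigr)\le2e^{-(2-o(1))\delta^2m^2},$$

and a union bound over the list applies.

*The true sources.* The logarithmic Sobolev inequality implies Talagrand's quadratic transport inequality [18]. The true held-out matrix $S$ can thus be coupled to a matrix $\widetilde S$ with independent entries from $\widetilde f$, so that

$$\mathbb E\|S-\widetilde S\|_F^2\le(2+o(1))\,n_1m\,\mathrm{KL}(f\,\|\,\widetilde f)\le n_1m\varepsilon^2\bigl(2\|h-\widetilde h\|^2+o(1)\bigr).$$

Under this coupling, the largest change in $V(U)$ over all $U$ has mean at most $\sqrt2\,\|v'\|_\infty\|h-\widetilde h\|+o(1)$. Since $\widetilde h$ can be taken arbitrarily close to $h$ with $v$ fixed, (16) follows. ■
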